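# Combining Several Statistical Models: Junction Trees and Scale-Invariant Gaussian Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Massa and Lauritzen showed that the lower and upper Markov combinations of two quasi-consistent families are equal exactly when the families are meta-consistent and their common variables form a cut in both. We define both combinations for any number of families of positive densities and ask when they are equal and non-empty. If the sets of variables have a junction tree, the two-family condition for neighbours in the tree is necessary and sufficient. Our main result allows every pattern of overlap, cycles included, for closed families of centred Gaussian distributions that are invariant under changes of units. Here the exact criterion is the two-family condition for all pairs, together with a collapsibility condition on graphs read off from the individual families. The same criterion decides whether any joint Gaussian model has the given marginal families with each set of variables as a cut. For this class we also determine the overlap patterns for which the pairwise condition alone suffices.

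## 1. Introduction

Suppose that several studies have each produced a model for some of the variables of a system. A joint model can be built cautiously, from those marginal distributions that fit together. It can also be built liberally, by letting any study overrule the others on its own variables. When the two constructions agree, there is no choice to make.

For two studies these are the lower and upper Markov combinations of Massa and Lauritzen [**12**]. Their central result, Proposition 4.9, says that two quasi-consistent families have equal lower and upper combinations if and only if they are meta-consistent and the common variables form a cut in both. Their Proposition 5.1 deduces a sufficient condition for two Gaussian graphical models from the collapsibility theory of [**6**]. The operations are not associative, so these results leave open what happens with more studies.

Several related constructions are known. [**5**] combine consistent distributions and meta-consistent families along the cliques of a decomposable graph, and [**8**] compose sequences of possibly inconsistent distributions. [**13**] express Gaussian Markov combinations through matrix completion. [**11**] develop the discrete case and study associativity of meta-Markov combinations. [**7**] join Bayesian models that share one common quantity, and [**10**] extend this to chains. [**9**] treat quantum marginals on chordal graphs. To our knowledge, none of these characterizes equality of lower and upper combinations when the studies overlap in cycles.

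We define the two combinations without ordering the studies. For positive densities on a junction tree, Theorem 4.1 extends the result of [**12**] by a propagation argument in the spirit of [**5**]. The main contribution is Theorem 5.1, which makes no assumption on the overlaps. It applies to all closed, scale-invariant families of centred Gaussian distributions. These include undirected, directed acyclic and chain graph models, as well as models given by tetrad constraints or weak sign constraints. The key step shows that two interacting cuts force part of such a family to be an unrestricted regression model. Restrictions imposed by simultaneous cuts have a precedent in the classification of diagonal natural exponential families [**1**].

Section 2 illustrates the difficulties caused by cycles. Section 3 collects facts about cuts. Section 4 defines the combinations and treats junction trees, and Section 5 treats Gaussian families.

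## 2. Motivating examples

All distributions in this section are centred Gaussian.

EXAMPLE 2.1. Four studies observe $\{1,2\}$, $\{2,3\}$, $\{3,4\}$ and $\{1,4\}$, and none imposes a restriction. The iterated lower combination of the first three is the graphical model of the path $1-2-3-4$, and the fourth then changes nothing; compare [**12**, Example 5.6]. The outcome thus depends on which study comes last. With our definitions, both combinations will be the graphical model of the four-cycle. □

EXAMPLE 2.2. Now let the fourth study assert $Y_1\perp\!\!\!\perp Y_4$. Every pair of studies still satisfies the condition of [**12**]. However, if we start from independent variables and insert correlated marginals on $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$, then $Y_1$ and $Y_4$ become correlated. This conflict is invisible to pairs of studies. □

EXAMPLE 2.3. Let the studies on $\{1,2\}$ and $\{3,4\}$ be unrestricted and let the study on $\{2,3\}$ assert $Y_2\perp\!\!\!\perp Y_3$. Let a study on $\{1,4,5\}$ assert $Y_1\perp\!\!\!\perp Y_4$, as in the directed graph $1\to5\leftarrow4$. Its dependence graph is complete. The union of the dependence graphs therefore contains the path $2-1-4-3$, which resembles the obstruction in Example 2.2. Nevertheless the two combinations will agree. A general criterion cannot be the collapsibility of this union. □

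## 3. Consistency and cuts

Let $A_1,\dots,A_n$ be finite sets with union $V$, and let $\mathcal F_i$ be a non-empty family of distributions of $Y_{A_i}$. Except in Remark 4.1, distributions are strictly positive densities with respect to a fixed product of $\sigma$-finite measures. The quasi-consistency of [**12**], which is a condition on supports, is then automatic.

We write $f_X$ for a marginal, $f_{X|Z}$ for a conditional density and $\mathcal F^{\downarrow X}$ for a marginal family. For $f$ over $A$ and $g$ over $B$, the composition of [**8**] is
$$f\triangleright g=f\,g/g_{A\cap B}.$$
If $A\subseteq B$, it replaces the $A$-marginal of $g$ by $f$ and keeps the conditional distribution given $Y_A$.

A family is *closed* if it is closed in total variation within the positive densities. Marginalization is continuous. So is composition, as one sees by passing to almost everywhere convergent subsequences and using Scheffé's lemma.

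DEFINITION 3.1 ([**2, 5**]). A set $X$ is a *cut* in $\mathcal F$ if $f'_X\triangleright f\in\mathcal F$ for all $f,f'\in\mathcal F$. Two families are *meta-consistent* if they have the same marginal family on their common variables.

The empty set and the full set of variables are always cuts. Imposing the condition of [**12**] on all pairs gives:

**(P)** For all $i,j$, the families $\mathcal F_i$ and $\mathcal F_j$ are meta-consistent and $A_i\cap A_j$ is a cut in both.

DEFINITION 3.2. A family $\mathcal H$ over $V$ is a *cut extension* of $\mathcal F_1,\dots,\mathcal F_n$ if, for every $i$, $\mathcal H^{\downarrow A_i}=\mathcal F_i$ and $A_i$ is a cut in $\mathcal H$.

Equivalently, $\mathcal H$ is non-empty, the $A_i$-marginals of its members lie in $\mathcal F_i$, and it is stable under $h\mapsto f\triangleright h$ for all $i$ and all $f\in\mathcal F_i$.

PROPOSITION 3.1. *Let $\mathcal F$ be a family over $A$ and let $X\subseteq T\subseteq A$.*

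(a) *If $X$ is a cut in $\mathcal F$, it is a cut in $\mathcal F^{\downarrow T}$ and in the closure of $\mathcal F$.*

(b) *If $T$ is a cut in $\mathcal F$, every cut in $\mathcal F^{\downarrow T}$ is a cut in $\mathcal F$. If moreover $\mathcal F$ is closed, so is $\mathcal F^{\downarrow T}$.*

PROOF. The statements about cuts follow from continuity and the identities
$$(f'_X\triangleright f)_T=f'_X\triangleright f_T,\qquad f'_X\triangleright f=(f'_X\triangleright f_T)\triangleright f.$$
For the last statement, fix $f\in\mathcal F$ and note that $\mathcal F^{\downarrow T}=\{g:g\triangleright f\in\mathcal F\}$. □

The next proof uses the familiar connection between Gibbs sampling and alternating conditional expectations; see [**4**].

PROPOSITION 3.2. *In a closed family, the intersection of two cuts is a cut.*

PROOF. Let $X,T$ be cuts in $\mathcal F$, let $Z=X\cap T$, and fix $f,f'\in\mathcal F$. Write $E_X$ for conditional expectation given $Y_X$ under $f$. Since $h_X\triangleright f=f\,E_X(h/f)$, all densities $f\,(E_TE_X)^m(f'/f)$ belong to $\mathcal F$.

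Alternating products of two orthogonal projections converge strongly to the projection onto the intersection of their ranges [**14**]. By positivity of $f$ and Fubini's theorem, a function that is almost everywhere a function of $y_X$, and also of $y_T$, is almost everywhere a function of $y_Z$. Thus $(E_TE_X)^m\to E_Z$ strongly in $L^2(f)$. The operators are contractions of $L^1(f)$, so the convergence also holds there. Hence $fE_Z(f'/f)=f'_Z\triangleright f$ belongs to $\mathcal F$. □

COROLLARY 3.1. *Closed families that have a cut extension satisfy* (P).

PROOF. The closure of a cut extension is a cut extension. Each $A_i\cap A_j$ is a cut in it, and therefore in $\mathcal F_i$ and $\mathcal F_j$. Marginal families of one family are meta-consistent. □

## 4. Markov combinations

### 4.1. Combination of several families

A distribution over $V$ *factorizes* if it has the form $\prod_i\psi_i(y_{A_i})$.

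DEFINITION 4.1. The *lower Markov combination* $\mathcal L$ consists of the factorizing distributions $h$ with $h_{A_i}\in\mathcal F_i$ for all $i$. The *upper Markov combination* $\mathcal U$ is the smallest family that contains $\mathcal L$ and is stable under $h\mapsto f\triangleright h$ for all $i$ and all $f\in\mathcal F_i$.

PROPOSITION 4.1. *For $n=2$, $\mathcal L$ is the lower Markov combination of* [**12**]. *If it is non-empty, $\mathcal U$ is the upper Markov combination of* [**12**].

PROOF. A distribution factorizes exactly when $h=h_{A_1}\triangleright h_{A_2}$. This gives the first statement. The upper combination of [**12**] consists of all $f\triangleright g$ and $g\triangleright f$ with $f\in\mathcal F_1$ and $g\in\mathcal F_2$. It contains $\mathcal L$ and is stable under replacement of either marginal, so it contains $\mathcal U$. Conversely, $f\triangleright g=f\triangleright(g\triangleright h)$ for any $h\in\mathcal L$, and similarly for $g\triangleright f$. □

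### 4.2. Junction trees

A *junction tree* is a tree on $\{1,\dots,n\}$ such that $A_i\cap A_j\subseteq A_k$ whenever $k$ lies on the path from $i$ to $j$.

THEOREM 4.1. *For non-empty families of positive densities, the following are equivalent:*

(i) $\mathcal L=\mathcal U\neq\emptyset$.

(ii) $\mathcal U^{\downarrow A_i}=\mathcal F_i$ *for all $i$.*

(iii) $\mathcal L$ *is a cut extension.*

*If the sets have a junction tree, these are also equivalent to*

(iv) *the condition in* (P) *holds for all neighbours $i,j$ in the tree.*

*If, in addition, the families are closed, they are also equivalent to*

(v) *some cut extension exists.*

PROOF. Both (i) and (iii) say that $\mathcal L$ is non-empty and stable under replacement, and they imply (ii). All members of $\mathcal U$ factorize, so (ii) gives $\emptyset\ne\mathcal U\subseteq\mathcal L$, which is (i).

Now fix a junction tree. Let $h\in\mathcal L$, $f\in\mathcal F_i$ and $h'=f\triangleright h$. For $j\ne i$, let $k$ be the neighbour of $j$ on the path to $i$, and put $S=A_k\cap A_j$. Factorization gives $A_i\perp\!\!\!\perp A_j\mid S$ under $h$. Since $h'/h$ is a function of $y_{A_i}$,
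$$h'_{A_j}=h'_S\triangleright h_{A_j}.\tag{4.1}$$

(iv) ⇒ (i): Moving outwards from a root, choose members of the families that agree on the intersections of neighbours. Their successive composition lies in $\mathcal L$, so $\mathcal L\neq\emptyset$. By (4.1) and induction on the distance from $i$, we have $h'_{A_j}\in\mathcal F_j$ for all $j$. Thus $\mathcal L$ is stable.

(iii) ⇒ (iv): Meta-consistency is immediate. For neighbours $i,j$ and $g\in\mathcal F_j$, choose $h\in\mathcal L$ with $h_{A_j}=g$. Then (4.1) gives $f_S\triangleright g\in\mathcal F_j$ for every $f\in\mathcal F_i$. Hence $S$ is a cut in $\mathcal F_j$.

Finally, (iii) implies (v), and for closed families (v) implies (iv) by Corollary 3.1. □

REMARK 4.1. The equivalence of (ii) and (iv) has a version for densities with zeros. Require the cut property only for compositions that are defined. Replace $\mathcal U$ by the set of all defined successive compositions of one member $f_j$ of each family, taken outwards from some root of the tree. For $n=2$ this is the upper combination of [**12**].

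Such a composition $h$ satisfies $h_{A_j}=h_S\triangleright f_j$, so the induction above proves that (iv) implies (ii). Conversely, (ii) gives meta-consistency. For neighbours $i,j$ with $f_i\triangleright f_j$ defined, extend $f_i$ and $f_j$ consistently along their own sides of the tree. The composition rooted at $i$ is defined and has $A_j$-marginal $(f_i)_S\triangleright f_j$, which gives the cut property.

For arbitrary families, (P) is sufficient only when a junction tree exists. Without one, there are pairwise consistent distributions on finite sample spaces with no common extension [**16**]; see [**3**] for the equivalent forms of acyclicity. Extendable tuples form a compact set, so mixing with a small multiple of the uniform distribution gives a positive example. The resulting one-element families satisfy (P) and have $\mathcal L=\emptyset$.

## 5. Combining Gaussian models

In this section all distributions, including the members of $\mathcal L$ and of cut extensions, are nonsingular centred Gaussian. The proof of Theorem 4.1 is unaffected by this convention. We write $\Sigma(f)$ and $K(f)$ for the covariance and concentration matrices. A distribution factorizes when $K$ vanishes outside $\bigcup_iA_i\times A_i$. A family is closed when its covariance matrices form a relatively closed subset of the positive definite cone.

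DEFINITION 5.1. A Gaussian family is *structural* if it is non-empty, closed, and invariant under all rescalings $Y_v\mapsto d_vY_v$ with $d_v>0$.

Every non-empty model defined by conditional independences, vanishing minors of $\Sigma$ or $K$, or weak sign constraints on partial correlations is structural.

### 5.1. Two cuts in one family

Our first tool is the usual argument behind iterative proportional fitting [**15**].

PROPOSITION 5.1. *Let $X_1,\dots,X_r$ be cuts in a closed Gaussian family $\mathcal F$, and let $f\in\mathcal F$. If $g_{X_k}\in\mathcal F^{\downarrow X_k}$ for all $k$, and $K(g)-K(f)$ vanishes outside $\bigcup_kX_k\times X_k$, then $g\in\mathcal F$.*

PROOF. Among the $h\in\mathcal F$ for which $K(g)-K(h)$ vanishes outside this union, choose one minimizing the Kullback–Leibler divergence $\mathrm{KL}(g\|h)$. This is possible because its sublevel sets are compact in the positive definite cone. The distribution $g_{X_k}\triangleright h$ is another candidate, and its divergence is smaller by $\mathrm{KL}(g_{X_k}\|h_{X_k})$. Hence $h_{X_k}=g_{X_k}$ for all $k$, and
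$$\mathrm{KL}(g\|h)+\mathrm{KL}(h\|g)=\tfrac12\operatorname{tr}\big[\{K(h)-K(g)\}\{\Sigma(g)-\Sigma(h)\}\big]=0.$$
Thus $g=h$. □

PROPOSITION 5.2. *Let $X$ be a cut in a structural family over $A$. The family is stable under setting any columns of the regression matrix of $Y_{A\setminus X}$ on $Y_X$ to zero, with the $X$-marginal and the residual covariance kept fixed.*

PROOF. Multiply the corresponding variables of $X$ by $1/t$ and then restore the $X$-marginal. This multiplies those columns by $t$. Let $t\to0$. □

For a cut $Z$ in a structural family $\mathcal F$ and $u\notin Z$, let $\mathcal B_Z(u)$ be the set of row vectors of coefficients that occur in the regression of $Y_u$ on $Y_Z$. Let $\pi_Z(u)\subseteq Z$ be the union of their supports. By scale invariance, the residual variance and each coefficient can be multiplied separately by any positive number. Since $Z$ is a cut, it follows that
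$$\mathcal F^{\downarrow Z\cup\{u\}}\cong\mathcal F^{\downarrow Z}\times\mathcal B_Z(u)\times(0,\infty).\tag{5.1}$$

DEFINITION 5.2. A set $M$ disjoint from a cut $Z$ is *free over $Z$* if $Z\cup M$ is a cut and, for some $\pi\subseteq Z$, the conditional distributions of $Y_M$ given $Y_Z$ in the family are exactly the $N(\Theta Y_\pi,\Omega)$ with $\Theta$ arbitrary and $\Omega$ positive definite.

If $M$ is free over $Z$ and $M'\subseteq M$, then $Z\cup M'$ is a cut in this regression family. By Proposition 3.1, $M'$ is also free over $Z$.

PROPOSITION 5.3. *Let $X,T$ be cuts in a structural family $\mathcal F$, and put $Z=X\cap T$. Let $f\in\mathcal F$ and $y\in T\setminus X$, and suppose that*
$$M=\{u\in X\setminus T:K(f_{X\cup T})_{uy}\ne0\}$$
*is non-empty. Then $M$ and $\{y\}$ are free over $Z$, and $\pi_Z(u)=\pi_Z(y)$ for all $u\in M$.*

PROOF. By Proposition 3.1, the conclusions depend only on the closed families $\mathcal F^{\downarrow X}$ and $\mathcal F^{\downarrow T}$. We may therefore replace $\mathcal F$ by the closure of $\mathcal F^{\downarrow X\cup T}$. Put $R=X\setminus Z$ and $Q=T\setminus Z$. As $Z$ is a cut, $\mathcal F^{\downarrow X}$ is the product of $\mathcal F^{\downarrow Z}$ and a set $\mathcal R$ of pairs $(\Theta,\Omega)$, where $Y_R\mid Y_Z\sim N(\Theta Y_Z,\Omega)$.

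Let $O$ be the set of vectors in $\mathbb R^R$ with the sign pattern of the column $K(f)_{Ry}$. It is an open orthant of the subspace $\mathbb R^M$. The regression matrix of $Y_R$ on $Y_T$ is $-K_{RR}^{-1}K_{RT}$. By Proposition 5.2 and a rescaling of $Y_R$, for every $k\in O$ some member of $\mathcal F$ has $K_{RQ}=ke_y^\top$.

Fix $k\in O$, $(\Theta,\Omega)\in\mathcal R$, $\beta\in\mathcal B_Z(y)$ and $s>0$. Define $g$ over $X\cup\{y\}$ by taking any $Z$-marginal in $\mathcal F^{\downarrow Z}$ and giving $(Y_R,Y_y)$, conditionally on $Y_Z$, the mean $(\Theta Y_Z,\beta Y_Z)$ and the concentration matrix
$$\begin{pmatrix}\Omega^{-1}+skk^\top&k\\k^\top&1/s\end{pmatrix}.\tag{5.2}$$
This matrix is positive definite, and $g_X$ has parameters $(\Theta,\Omega)$. By (5.1), some $g'\in\mathcal F^{\downarrow T}$ agrees with $g$ on $Z\cup\{y\}$. The composition $g\triangleright g'$ has marginals $g_X$ and $g'$, and it has $K_{RQ}=ke_y^\top$. It belongs to $\mathcal F$ by Proposition 5.1.

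Under this composition, $Y_R$ depends on $Y_T$ only through $Y_{Z\cup\{y\}}$. Since $T$ is a cut, we may change the regression of $Y_y$ on $Y_Z$ in any way allowed by (5.1), keep the conditional distribution of $Y_R$ given $Y_{Z\cup\{y\}}$, and obtain another element of $\mathcal R$. We use two such changes.

First, changing the residual variance replaces the entry $1/s$ in (5.2) by any $1/s'$ that preserves positive definiteness. This keeps $\Theta$ and changes $\Omega^{-1}$ to $\Omega^{-1}+(s-s')kk^\top$. Since $s$ is arbitrary, we can add any real multiple of $kk^\top$ that leaves $\Omega^{-1}$ positive definite. The matrices $kk^\top$ with $k\in O$ span the symmetric matrices supported on $M\times M$. Adding the positive terms of a linear combination first, we obtain:

(a) With $\Theta$ fixed, the $M\times M$ entries of $\Omega^{-1}$ may be changed arbitrarily, subject to positive definiteness.

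Second, changing $\beta$ to $\beta'$ keeps $\Omega$ and adds $-\Omega k(\beta'-\beta)/(1+sk^\top\Omega k)$ to $\Theta$. For $z\in\pi_Z(y)$, we can choose $\beta,\beta'$ so that their difference is any real multiple of $e_z^\top$. Since $O$ spans $\mathbb R^M$, we obtain:

(b) With $\Omega$ fixed, we may add $\Omega_{RM}\Lambda$ to $\Theta$, for any $M\times Z$ matrix $\Lambda$ whose columns outside $\pi_Z(y)$ vanish.

By (b), $\pi_Z(u)\supseteq\pi_Z(y)$ for $u\in M$. Exchanging the roles of $(X,u)$ and $(T,y)$ gives equality.

Both (a) and (b) preserve the conditional distribution of $Y_{R\setminus M}$ given $Y_{Z\cup M}$. Together they change the conditional distribution of $Y_M$ given $Y_Z$ into any prescribed regression on $Y_{\pi_Z(y)}$, with any residual covariance. By the equality just proved, no other conditional distribution of $Y_M$ occurs. The $Z$-marginal can also be replaced, so $Z\cup M$ is a cut and $M$ is free over $Z$. By symmetry, $y$ lies in a set that is free over $Z$. □

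### 5.2. The graph of a distribution

Fix a structural family $\mathcal F$ over $A$. By Proposition 3.2, each vertex $u$ lies in a smallest cut $\langle u\rangle$, its *hull*. This is analogous to the minimal collapsible sets of graphical models [**17**].

DEFINITION 5.3. A vertex $u$ is *simple* if $\langle u\rangle\setminus\{u\}$ is a cut. Two simple vertices $u,v$ are *siblings* if $\langle u\rangle\setminus\{u\}=\langle v\rangle\setminus\{v\}$.

A simple vertex shares its hull with no other vertex. Hence $A$ is partitioned into *blocks* of two kinds: classes of siblings, and classes of non-simple vertices with a common hull. For a block $B$, the set $Z_B=\langle u\rangle\setminus B$ does not depend on $u\in B$. For a sibling class it equals $\langle u\rangle\setminus\{u\}$. The vertices of $B$ have hulls of equal size, and those of $Z_B$ have smaller hulls. We order the blocks by increasing hull size, breaking ties arbitrarily.

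Call a set *ancestral* if it contains the hull of each of its vertices. Every cut is ancestral. A distribution $h$ over an ancestral set $W$ is *block-recursive* if
$$h=\prod_{B:\,B\cap W\ne\emptyset}h_{B\cap W|Z_B}.$$

PROPOSITION 5.4. *Every member of a structural family is block-recursive.*

PROOF. Let $f\in\mathcal F$, let $u\in B$, and let $w\notin Z_B$ lie in an earlier block. Put $X=\langle u\rangle$, $T=\langle w\rangle$ and $Z=X\cap T$. Then $T\cap B=\emptyset$.

Suppose that $K(f_{X\cup T})_{vy}\neq0$ for some $v\in X\cap B$ and $y\in T\setminus X$. By Proposition 5.3, $Z\cup\{v\}$ and $Z\cup\{y\}$ are cuts, and their marginal families agree after renaming $v$ as $y$. Since $\langle v\rangle=X$, we get $\langle v\rangle=Z\cup\{v\}$. The renaming preserves cuts, so also $\langle y\rangle=Z\cup\{y\}$. Thus $y$ is a sibling of $v$, contrary to $T\cap B=\emptyset$.

It follows that $(X\cap B)\perp\!\!\!\perp(T\setminus X)\mid Z_B$, and in particular $u\perp\!\!\!\perp w\mid Z_B$. For a Gaussian distribution, these pairwise statements imply that $B$ is independent of all earlier blocks given $Z_B$. □

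Let $h$ be block-recursive over $W$. We define a block-diagonal matrix $J(h)$, indexed by the simple vertices of $W$. Its block for a sibling class $C$ is the inverse of the conditional covariance matrix of $Y_{C\cap W}$ given $Y_{Z_C}$. For $u\in C\cap W$, let $\beta_u(h)$ be the coefficient vector of $Y_u$ on $Y_{Z_C}$, and write $\mathcal B_u=\mathcal B_{Z_C}(u)$.

Let $X\subseteq W$ be ancestral and let $f$ be block-recursive over $X$. Integrating in the reverse order of the blocks shows that $h_X$ is block-recursive. Therefore so is $h'=f\triangleright h$, with
$$h'_{B\cap W|Z_B}=f_{B\cap X|Z_B}\;h_{(B\cap W)\setminus X\,|\,Z_B\cup(B\cap X)},\tag{5.3}$$
where a density over the empty set is one. Let $I$ and $E$ be the sets of simple vertices in $X$ and in $W\setminus X$, and write $J=J(h)$. The usual Gaussian formulae, applied within each sibling class, give
$$J(h_X)=J_{II}-J_{IE}J_{EE}^{-1}J_{EI},\tag{5.4}$$
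$$J(h')=J(h)+[J(f)-J(h_X)],\tag{5.5}$$
$$\beta_u(h')=\beta_u(h)-\sum_{w\in C\cap I}(J_{EE}^{-1}J_{EI})_{uw}\{\beta_w(f)-\beta_w(h)\},\qquad u\in C\cap E.\tag{5.6}$$
The square brackets indicate padding with zeros.

DEFINITION 5.4. A pair of distinct siblings in a class $C$ is *free* if it is free over $Z_C$, and *non-free* otherwise. The graph $\Gamma(h)$ has vertex set $W$. Its edges are the free pairs and the non-free pairs with $J(h)_{uv}\neq0$.

An *$X$-detour* is a path with distinct ends in $X$ and a non-empty interior disjoint from $X$. A graph is *freely collapsible* onto $X$ if the ends of every $X$-detour form a free pair.

An off-diagonal entry of $J_{IE}J_{EE}^{-1}J_{EI}$ can be non-zero only if its indices are joined by an $X$-detour in $\Gamma(h)$. Hence, if $\Gamma(h)$ is freely collapsible onto $X$,
$$J(h_X)_{uv}=J(h)_{uv}\quad\text{for all non-free pairs }\{u,v\}\subseteq X.\tag{5.7}$$

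PROPOSITION 5.5. *Let $f$ belong to a structural family.*

(a) *If $\{u,v\}$ is an edge of $\Gamma(f)$, then $\mathcal B_u=\mathcal B_v$, and this set is a linear space.*

(b) *The graph $\Gamma(f)$ is freely collapsible onto every cut.*

PROOF. By (5.5), replacing the marginal on $Z_C\cup\{w,w'\}$ for a free pair in $C$ allows a small change in $J_{ww'}=J_{w'w}$ alone. We may thus assume that $J=J(f)$ is non-zero on every edge. By (5.1) and (5.5), we may also increase the diagonal entries of $J$ arbitrarily without leaving the family.

Let $X$ be a cut. Suppose that $y\notin X$ is joined to $u\in X$ by a path that meets $X$ only in $u$, and choose a shortest such path. It is an induced path within one sibling class $C$, and $Z_C\subseteq X$. By block-recursiveness on $X\cup C$, the coefficient of $Y_u$ in the regression of $Y_y$ on $Y_X$ is
$$-(J_{EE}^{-1}J_{EI})_{yu}.\tag{5.8}$$
This is a rational function of the diagonal of $J_{EE}$. Let the diagonal entries off the path tend to infinity. Up to sign, the limit is the product of the entries of $J$ along the path, divided by a positive determinant. So (5.8) is not identically zero.

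For (b), let $y$ be an interior vertex of an $X$-detour with ends $u,v$. Choose the diagonal so that (5.8) is non-zero for both ends. Then the concentration matrix of $Y_{X\cup\{y\}}$ is non-zero at $(u,y)$ and $(v,y)$. Proposition 5.3, with $T=\langle y\rangle=Z_C\cup\{y\}$, shows that $\{u,v\}$ is free over $X\cap T=Z_C$.

For (a), apply the same argument with $X=\langle u\rangle$ and $y=v$. Both $\{u\}$ and $\{v\}$ are then free over $Z_C$, with the same set $\pi$. □

### 5.3. Arbitrary overlaps

Let $\mathcal F_1,\dots,\mathcal F_n$ be structural families satisfying (P). By Proposition 3.1, a subset of $A_i\cap A_j$ is a cut in $\mathcal F_i$ exactly when it is a cut in $\mathcal F_j$. Hulls, simplicity, the sets $\mathcal B_u$ and freeness of pairs therefore do not depend on the family in which they are computed.

We define siblings and blocks on all of $V$ as before. Sibling pairs contained in no $A_i$ are declared non-free. Each $A_i$ is ancestral, and the blocks of $\mathcal F_i$ are the non-empty sets $B\cap A_i$. Formulae (5.3)–(5.7) use only block-recursiveness, so they remain valid over $V$.

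DEFINITION 5.5. A graph $\Gamma$ on $V$ is *admissible* if every edge lies in some $A_j$ and, for each $j$, the induced graph $\Gamma_{A_j}$ equals $\Gamma(f_j)$ for some $f_j\in\mathcal F_j$.

The additional condition is:

**(D)** Every admissible graph is freely collapsible onto every $A_i$.

This is a finite condition on data computed within the individual families. It refers to no joint distribution.

THEOREM 5.1. *Let $\mathcal F_1,\dots,\mathcal F_n$ be structural Gaussian families over arbitrary finite sets $A_1,\dots,A_n$. The following are equivalent:*

(i) $\mathcal L=\mathcal U\ne\emptyset$.

(ii) $\mathcal U^{\downarrow A_i}=\mathcal F_i$ *for all $i$.*

(iii) $\mathcal L$ *is a cut extension.*

(iv) *Conditions* (P) *and* (D) *hold.*

(v) *Some Gaussian cut extension exists.*

PROOF. The first three statements are equivalent by Theorem 4.1, and they imply (v).

(v) ⇒ (iv): Corollary 3.1 gives (P). Rescalings, unions and closures of cut extensions are again cut extensions, so there is a structural cut extension $\mathcal H$. Its cuts inside $A_j$ are those of $\mathcal F_j$. Thus it has the same hulls and siblings, and the same free pairs inside each $A_j$.

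Let $\Gamma$ be admissible, with $\Gamma_{A_j}=\Gamma(f_j)$. Apply Proposition 5.5(b) in $\mathcal H$. By (5.5) and (5.7), the map $h\mapsto f_j\triangleright h$ on $\mathcal H$ sets $J_{uv}$ equal to $J(f_j)_{uv}$ for every non-free pair in $A_j$. It does not change $J_{uv}$ for pairs not contained in $A_j$.

Apply these maps for $j=1,\dots,n$ to any member of $\mathcal H$, and call the result $h^*$. For a non-free edge $\{u,v\}$ of $\Gamma$ we have $J(h^*)_{uv}=J(f_j)_{uv}\ne0$, where $j$ is the last index with $u,v\in A_j$. Hence $\Gamma$ is a subgraph of the graph of $h^*$ formed in $\mathcal H$. By Proposition 5.5(b), the ends of each of its $A_i$-detours form a free pair. This is (D).

(iv) ⇒ (iii): Let $\mathcal H$ be the closed set of block-recursive distributions $h$ over $V$ such that:

1. $h_{A_j}\in\mathcal F_j$ for all $j$;
2. $J(h)_{uv}=0$ if no $A_j$ contains both $u$ and $v$;
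3. $J(h)_{uv}=J(h_{A_j})_{uv}$ for every $j$ and every non-free pair in $A_j$.

The factor $h_{B|Z_B}$ contributes to $K(h)$ only within the sets $\langle u\rangle\times\langle u\rangle$ with $u\in B$, and at sibling pairs with $J(h)_{uv}\neq0$. Hence $\mathcal H\subseteq\mathcal L$. We shall show that $\mathcal H$ is a cut extension. Proposition 5.1, applied to the cuts $A_1,\dots,A_n$, then gives $\mathcal L\subseteq\mathcal H$ and proves (iii).

*The set $\mathcal H$ is non-empty.* Call a distribution *split* if variables with different hulls are independent. By Proposition 5.2, we can make the variables of any given hull independent of the rest, within $\mathcal F_j$. This operation preserves every block-diagonal structure of the covariance matrix. Applying it to all hulls in $A_j$ produces a split member of $\mathcal F_j$.

For each hull $H$, choose a split member $\psi^H$ of the marginal family over $H$. Put $H^\circ=\{u:\langle u\rangle=H\}$, and let $h$ be the product of the marginals $(\psi^H)_{H^\circ}$.

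Start from a split member of $\mathcal F_j$ and insert the marginals $\psi^H$ for $H\subseteq A_j$, in decreasing order of $|H|$. Every intermediate distribution is split and belongs to $\mathcal F_j$. No hull treated after $H$ meets $H^\circ$, so the final distribution is $h_{A_j}$. This proves condition 1. The distribution $h$ is block-recursive and $J(h)$ is diagonal, so $h\in\mathcal H$.

*Replacement preserves conditions 2 and 3.* Let $h\in\mathcal H$, $f\in\mathcal F_i$ and $h'=f\triangleright h$. By Proposition 5.4, (5.3) and (5.5), $h'$ is block-recursive and satisfies condition 2. For each $j$, put
$$S=A_i\cap A_j,\qquad g^j=f_S\triangleright h_{A_j}.$$
By (P), $g^j\in\mathcal F_j$. We claim that
$$J(h')_{uv}=J(g^j)_{uv}\quad\text{for all non-free pairs }\{u,v\}\subseteq A_j.\tag{5.9}$$

If the pair is not contained in $S$, both sides equal $J(h)_{uv}$, by (5.5) and condition 3. If it is contained in $S$, the same facts show that the left side is $J(f)_{uv}$. The right side is
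$$J(h_{A_j})_{uv}+J(f_S)_{uv}-J(h_S)_{uv}.$$
This also equals $J(f)_{uv}$, by Proposition 5.5(b) and (5.7) applied to the cut $S$ in $\mathcal F_i$ and in $\mathcal F_j$.

By (5.9), $\Gamma(h')_{A_j}=\Gamma(g^j)$ for every $j$, so $\Gamma(h')$ is admissible. Now (D) and (5.7) give condition 3 for $h'$. In particular, $J(h'_{A_j})$ and $J(g^j)$ differ only on the diagonal and at free pairs.

*Replacement preserves condition 1.* Fix $j$ and compare the block factors of $h'_{A_j}$ and $g^j$, using (5.3). For a block disjoint from $A_i$, both factors are inherited from $h$. A non-simple block meeting both $A_i$ and $A_j$ lies in $S$, and both factors are inherited from $f$. The factors can thus differ only for sibling classes $C$ that meet both $A_i$ and $A_j$.

Consequently $K(h'_{A_j})-K(g^j)$ is supported on the sets $X\times X$, where $X$ ranges over
$$Z_C\cup\{u\}\quad\text{and}\quad Z_C\cup\{u,v\}.\tag{5.10}$$
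Here $C$ is such a class, $u,v\in C\cap A_j$, and $\{u,v\}$ is free. All these sets are cuts in $\mathcal F_j$. By Proposition 5.1, it suffices to show that $h'_X\in\mathcal F_j^{\downarrow X}$ for each of them.

We have $Z_C\subseteq S$, so $h'_{Z_C}=f_{Z_C}\in\mathcal F_j^{\downarrow Z_C}$. For the sets (5.10), the residual covariance given $Y_{Z_C}$ is unrestricted, by (5.1) and the definition of a free pair. It remains to check that $\beta_u(h')\in\mathcal B_u$ for $u\in C$.

For $u\in A_i$ this is clear, since $\beta_u(h')=\beta_u(f)$. For $u\notin A_i$, use (5.6) with $X=A_i$. If all coefficients in the sum vanish, then $\beta_u(h')=\beta_u(h)\in\mathcal B_u$. Otherwise, every $w$ with a non-zero coefficient is connected to $u$ in $\Gamma(h)$. By conditions 2 and 3, each edge of this graph is an edge of some $\Gamma(h_{A_k})$. Proposition 5.5(a) shows that $\mathcal B_w=\mathcal B_u$ is a linear space. All terms of (5.6) lie in this space, and therefore so does $\beta_u(h')$.

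Thus $h'\in\mathcal H$, and $\mathcal H$ is a cut extension. □

Statement (v) mentions neither factorization nor Definition 4.1. The criterion therefore does not depend on our choice of how to extend the two combinations.

Often only one graph has to be checked. Suppose that (P) holds and that each $\mathcal F_j$ has a member $f_j^*$ whose graph contains the graphs of all its members. This is so for any family parametrized analytically by a connected open set. By meta-consistency and (5.7), the graphs $\Gamma(f_j^*)$ agree on overlaps. Their union is then admissible and contains every admissible graph, so it suffices to verify (D) for this union.

### 5.4. Graphical models and overlap patterns

A graph $G$ is *collapsible* onto $A$ if the ends of every $A$-detour are adjacent. In that case $A$ is a cut in the Gaussian graphical model of $G$, and the marginal family is the graphical model of $G_A$ [**6**].

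COROLLARY 5.1. *Let $\mathcal F_i$ be the Gaussian graphical model of an undirected graph $G_i$ on $A_i$, and put $G=\bigcup_iG_i$. Then $\mathcal L=\mathcal U$ if and only if, for every $i$, $G_{A_i}=G_i$ and $G$ is collapsible onto $A_i$. In that case $\mathcal L$ is the graphical model of $G$.*

PROOF. The standard normal distribution belongs to $\mathcal L$, so $\mathcal L\ne\emptyset$. Every complete set of $G_i$ is a cut in $\mathcal F_i$ with an unrestricted marginal. Hence all vertices are siblings over the empty set, $J=K$, and all edges are free. A non-edge is not free, because its entry of $K$ cannot be changed. Thus $\Gamma(f)=G_i$ for every $f\in\mathcal F_i$.

Under (P), freeness does not depend on $i$, so $G_{A_i}=G_i$. Then $G$ is the only admissible graph, and (D) is the stated collapsibility.

Conversely, under the stated conditions the graphical model of $G$ is a closed cut extension contained in $\mathcal L$. It equals $\mathcal L$ by Proposition 5.1. □

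For $n=2$ this is the condition of [**12**, Proposition 5.1]. Its necessity in that case can also be deduced from [**12**, Proposition 4.9] and [**6**].

The *overlap graph* of $A_1,\dots,A_n$ joins two variables when some $A_i$ contains both.

COROLLARY 5.2. *For fixed $A_1,\dots,A_n$, condition* (P) *implies $\mathcal L=\mathcal U\ne\emptyset$ for all structural Gaussian families if and only if the overlap graph is chordal and each of its triangles lies in some $A_i$.*

PROOF. Assume the condition on the overlap graph, and suppose that (P) holds while (D) fails for an admissible $\Gamma$. Over all $i$, choose a shortest $A_i$-detour $w_0,\dots,w_m$ whose ends are non-free.

Suppose that $A_k$ contains $w_a$ and $w_b$, where $a<b$ and $(a,b)\neq(0,m)$. Then it contains the whole subpath between them. Otherwise that subpath includes a shorter $A_k$-detour. Its ends are free by minimality, hence adjacent, and this edge shortens the original detour.

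Within the vertices $w_0,\dots,w_m$, take a shortest path of the overlap graph from $w_0$ to $w_m$ that avoids the edge $\{w_0,w_m\}$. With this edge it forms a chordless cycle, which must be a triangle $\{w_0,w_c,w_m\}$. Some $A_k$ contains the triangle, and by the previous paragraph it contains the whole detour. Proposition 5.5(b), applied to the cut $A_i\cap A_k$ in $\mathcal F_k$, shows that $\{w_0,w_m\}$ is free. This is a contradiction.

Conversely, let $w_0,\dots,w_m$ be a chordless cycle of length at least four, or a triangle contained in no $A_i$. No $A_i$ contains three of these vertices. Let $G$ consist of the path $w_0-\dots-w_m$ and isolated vertices, and put $G_i=G_{A_i}$. Each $G_i$ has at most one edge and is collapsible onto every subset, so the graphical models satisfy (P). But $G$ is not collapsible onto an $A_i$ containing $w_0$ and $w_m$. Corollary 5.1 gives $\mathcal L\ne\mathcal U$. □

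This class of patterns is strictly larger than the class with a junction tree. For example, it contains the collection of all three-element subsets of $V$, which has no junction tree when $|V|\ge4$.

EXAMPLES 2.1 AND 2.2 (continued). Keep the first three families unrestricted, and let the fourth be any structural family for which (P) holds. The path $1-2-3-4$ is a $\{1,4\}$-detour in every admissible graph, so (D) requires $\{1,4\}$ to be free. Thus a Gaussian cut extension exists only if the fourth family is unrestricted. Even the constraint $\sigma_{14}\geq0$ rules it out. In the unrestricted case, Corollary 5.1 gives the graphical model of the four-cycle. □

EXAMPLE 2.3 (continued). Condition (P) holds, and $1,2,3,4$ are siblings over the empty set. In the last family, a proper cut containing $5$ would allow $K_{55}$ alone to be changed, which in general destroys $Y_1\perp\!\!\!\perp Y_4$. Hence $\langle5\rangle=\{1,4,5\}$, and $5$ has no other sibling. The only admissible graph has the two edges $\{1,2\}$ and $\{3,4\}$. It has no detours, so $\mathcal L=\mathcal U\neq\emptyset$. □

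## 6. Conclusion

For families of positive densities on a junction tree, the condition of [**12**] for neighbours decides whether the lower and upper combinations are equal and non-empty. For closed, scale-invariant centred Gaussian families, conditions (P) and (D) decide this for every pattern of overlap. They also decide whether any Gaussian cut extension exists.

We have not given a comparable criterion for cyclic overlaps outside this Gaussian class. Without scale invariance, the answer can depend on numerical values. For three one-element bivariate families with unit variances on a triangle, it depends on whether the three correlations form a positive definite matrix. It would be useful to find an invariance assumption for discrete families that yields an analogue of Proposition 5.3.
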